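\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E_q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Jumps of boundedly many particles]{Jumps of Boundedly Many Particles and the Quantization Problem for Maximum Mean Discrepancy with Energy Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

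\begin{document}
\begin{abstract}
We consider the approximation of a probability measure on $\R^d$ by $N$ equally weighted particles, in the squared maximum mean discrepancy with kernel $-|z|^q$. For $0<q<1$ and $\eps>0$, we find an integer $k=k(d,q,\eps)$ with the following property: a configuration that cannot be improved by moving $k$ particles has energy at most $1+\eps$ times the global minimum. This holds for every $N$ and every target with a finite $q$-moment. The statement is false at $q=1$ in every dimension $d\ge2$. For all $0<q<2$ we recover it, with $k$ depending on the target but not on $N$, for two classes: compactly supported Ahlfors regular targets of dimension greater than $q$, and, when $q<d$, densities with a moment of order greater than $dq/(d-q)$. For these two classes, polynomially many evaluations of the energy produce a $(1+\eps)$-minimizer, the degree of the polynomial depending on $\eps$ and the target. The proofs decompose a neutral system of unit charges into neutral clusters of bounded size with almost no increase of energy.
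\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Particle methods for maximum mean discrepancy (MMD) seek $N$ points whose empirical measure is close to a given target. For the energy kernels
\begin{equation}
 K(z)=-|z|^q,\qquad 0<q<2,
\end{equation}
the globally optimal configurations have been studied in statistics and in approximation theory \cite{MJ18,FH16,CFFM26}. The energy is not convex in the particle positions, and results on its minimizers need not apply to the configurations that a descent method returns.

Desai, Liu, Roplekar, and Rosenzweig \cite{DLRR26} add jumps to the Wasserstein gradient flow of this energy. In the continuum, they prove that a finite-energy measure with zero jump dissipation is the global minimizer. Their particle system moves one particle at a time, and they leave its behavior at fixed $N$ open. The continuum argument does not carry over exactly, because a jump of mass $1/N$ has a quadratic cost. Summed over the particles, this cost has the same order as the optimal error.

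We show that this loss becomes an arbitrarily small fraction of the optimal error if a bounded number of particles may jump together. The bound does not depend on $N$. For $q<1$, it does not depend on the target either.

\subsection{Energy MMD and optimal configurations}
A finite signed measure is \emph{neutral} if its total mass is zero. For a neutral $\nu$ with finite $q$-moment, set $\alpha=d+q$ and
\begin{equation}\label{eq:energy}
 \E(\nu)=\frac12\iint K(x-y)\,d\nu(x)\,d\nu(y)
 =c_{d,q}\int_{\R^d}|\widehat\nu(\xi)|^2|\xi|^{-\alpha}\,d\xi,
\end{equation}
where $\widehat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}\,d\nu(x)$; see \cite{FH16} and \cite[Lemma~2.1]{RSW26}. We write $\langle\cdot,\cdot\rangle$ for the associated inner product. Note that $\E(\delta_x-\delta_y)=|x-y|^q$.

Throughout, the target $\mu$ belongs to $\mathcal P_q(\R^d)$, the probability measures with finite $q$-moment. The particles lie in a nonempty set $\Omega\subset\R^d$. The main case is $\Omega=\R^d$, but $\Omega$ may also be a surface, a grid, or a data set. For $X=(x_1,\dots,x_N)\in\Omega^N$, put
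\begin{equation}
 \rho_X^N=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad
 H_N(X)=\E(\rho_X^N-\mu),\qquad
 H_N^*=\inf_{\Omega^N}H_N.
\end{equation}
Thus $H_N(X)$ is the squared MMD between $\rho_X^N$ and $\mu$.

\subsection{The jump mechanism}
A \emph{$k$-jump} replaces at most $k$ coordinates of $X$ by arbitrary points of $\Omega$. Define
\begin{equation}
 \Delta_k(X)=\sup\{H_N(X)-H_N(X'):X'\text{ is obtained from $X$ by a $k$-jump}\}\ge0.
\end{equation}
We call $X$ \emph{$k$-stable} if $\Delta_k(X)=0$. For $\Omega=\R^d$, the $1$-stable configurations are those at which all jump rates of the particle system in \cite{DLRR26} vanish.

That system has a direct $k$-particle version. Let $\Omega=\R^d$, and let $\kappa$ be a probability density with full support. Between jumps, the particles follow
\begin{equation}\label{eq:ode}
 \dot x_i=-\frac1N\sum_{j\ne i}\nabla K(x_i-x_j)+\nabla K*\mu(x_i).
\end{equation}
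For each set $I$ of $\min\{k,N\}$ labels, the particles in $I$ are displaced by $z=(z_i)_{i\in I}$ at rate
\begin{equation}\label{eq:rate}
 N\bigl[H_N(X)-H_N(X+z)\bigr]_+\prod_{i\in I}\kappa(z_i)\,dz_i.
\end{equation}
For $k=1$, this is the process of \cite{DLRR26} with spatial rate $\lambda\equiv1$.

\subsection{Main results}
Our first theorem needs no assumption on the target beyond $\mu\in\mathcal P_q$.

\begin{theorem}[Arbitrary targets, $q<1$]\label{thm:universal}
Let $d\ge1$, $0<q<1$, and $0<\eps<1$. There is $k=k(d,q,\eps)$ such that, for every $\mu\in\mathcal P_q(\R^d)$, every $\Omega$, every $N$, and every $X\in\Omega^N$,
\begin{equation}\label{eq:universal}
 H_N(X)\le(1+\eps)H_N^*+2N\Delta_k(X).
\end{equation}
In particular, every $k$-stable configuration satisfies $H_N(X)\le(1+\eps)H_N^*$.
\end{theorem}

If $\mu$ is the empirical measure of a configuration in $\Omega^N$, it follows that every $k$-stable $X$ has $\rho_X^N=\mu$. This is an exact finite-particle counterpart of the rigidity theorem \cite[Theorem~1.3]{DLRR26}. The proof gives $k\le\exp\exp(C_{d,q}\eps^{-2})$.

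The range of exponents cannot be extended to the endpoint.

\begin{proposition}[Failure at $q=1$]\label{prop:failure}
Let $d\ge2$, $q=1$, and $\Omega=\R^d$. For every $k$ and every $\Lambda>1$, there are an integer $N$, a finitely supported target on the unit circle of a coordinate plane, and a $k$-stable $X$ with
\[
 H_N(X)\ge\Lambda H_N^*,\qquad H_N(X)\ge c_dN^{-2}.
\]
\end{proposition}

This obstruction lives on a curve. It disappears when the target has dimension greater than $q$. We use the following upper bounds on the size of the target.

\begin{assumption}\label{ass}
One of the following holds, with a constant $C_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For some $\beta>q$, the support of $\mu$ lies in $B(0,C_0)$ and can be covered by at most $C_0\ell^{-\beta}$ balls of radius $\ell$, for every $\ell\le1$.
\item One has $q<d$ and $\int|x|^r\,d\mu\le C_0$ for some $r>dq/(d-q)$. In this case we set $\beta=d$.
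\end{enumerate}
\end{assumption}

\begin{theorem}[All energy kernels]\label{thm:all}
Let $0<q<2$ and $0<\eps<1$, and suppose that Assumption~\ref{ass} holds. There is $k$, depending only on $d,q,\eps$ and the constants in that assumption, such that for every $\Omega$, every $N$, and every $X\in\Omega^N$,
\begin{equation}\label{eq:all}
 H_N(X)\le(1+\eps)H_N^*+\eps N^{-1-q/\beta}+2N\Delta_k(X).
\end{equation}
\end{theorem}

The middle term can be absorbed whenever $H_N^*\ge cN^{-1-q/\beta}$. Recall that $\mu$ is Ahlfors $\beta$-regular if $\mu(B(x,\ell))$ is comparable to $\ell^\beta$, uniformly in $x\in\supp\mu$ and $\ell\le1$.

\begin{corollary}[Relative error]\label{cor:relative}
Let $0<q<2$. Suppose that $\mu$ is compactly supported and Ahlfors $\beta$-regular with $\beta>q$, or that it satisfies Assumption~\ref{ass}\textup{(b)} and has a nonzero absolutely continuous part. For every $0<\eps<1$ there is $k=k(d,q,\eps,\mu)$ such that \eqref{eq:universal} holds for all $\Omega$, $N$, and $X$.
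\end{corollary}

For the energy distance, $q=1$, this covers every density with finite second moment in dimension $d\ge3$. In the plane it covers every density with a moment of order greater than two.

Inequality \eqref{eq:universal} bounds the excess energy by the gain of a single $k$-jump. It therefore yields convergence statements.

\begin{corollary}[Descent by $k$-jumps]\label{cor:dynamics}
Assume the hypotheses of Theorem~\ref{thm:universal} or of Corollary~\ref{cor:relative}, and let $k$ be the corresponding integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that each $X^{n+1}$ is obtained from $X^n$ by a $k$-jump that lowers the energy by at least $\Delta_k(X^n)/2$. Then
\[
 H_N(X^n)\le(1+\eps)H_N^*+e^{-n/(4N)}H_N(X^0).
\]
\item Under the hypotheses of Corollary~\ref{cor:relative}, with $\Omega=\R^d$ and $N\ge2$, a configuration with $H_N(X)\le(1+4\eps)H_N^*$ can be found by at most $N^C$ evaluations of $H_N$, where $C=C(d,q,\eps,\mu)$.
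\item Let $\Omega=\R^d$ and $N\ge2$. Assume also that $d+q>2$ and that $\mu$ has finite first moment and a density in $L^p$, with $p>d/(d+q-2)$. From every configuration of distinct points, the process \eqref{eq:ode}--\eqref{eq:rate} is global, and almost surely
\[
 \lim_{t\to\infty}H_N(X(t))\le(1+\eps)H_N^*.
\]
\end{enumerate}
\end{corollary}

Both theorems compare $X$ with a competitor $Y$ through the charge system $\tau=\sum_i\delta_{y_i}-\sum_i\delta_{x_i}$. Each neutral cluster of at most $2k$ charges in $\tau$ is a $k$-jump available at $X$. If $X$ is $k$-stable and $\tau$ is a sum of such clusters $\theta_j$, then
\[
 N^2\bigl(H_N(X)-H_N(Y)\bigr)\le\sum_j\E(\theta_j)-\E(\tau).
\]
The task is to make the right-hand side small. The difficulty is that two dipoles at distance $R$ interact with strength $R^{q-2}$, which is not summable over a lattice when $d\ge2$. Distant clusters can therefore not be treated as independent. For $q<1$, a stopping rule on a random dyadic tree keeps their dipole moments from accumulating. For general $q$, we use smooth cutoffs at one scale and round the resulting fractional charges.

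\subsection{Prior and related work}
The jump mechanism and its finite-particle correction are taken from \cite{DLRR26}. That paper proves target approximation when time and particle number both tend to infinity. The transport equation \eqref{eq:ode} is analyzed by Rosenzweig, Slep\v cev, and Wang \cite{RSW26}.

Global minimizers for $q=1$ are the support points of Mak and Joseph \cite{MJ18}. Fornasier and H\"utter \cite{FH16} prove consistency of minimizers. Colasanto, Focardi, Fornasier, and Mattesini \cite{CFFM26} show that $H_N^*$ has order $N^{-1-q/\beta}$ for Ahlfors regular targets with connected support or with $q<\beta$, and that stratified sampling attains this order. Our results concern the value $H_N^*$ itself, up to a factor $1+\eps$. Greedy selection and kernel thinning have explicit error bounds \cite{TGRO21,Pro21,DM24}, which are not of this relative form. Chen, Karvonen, Kanagawa, Briol, and Oates \cite{CKKBO25} point out that available algorithms are not known to find minimum-MMD points, and they study stationary points instead. Logarajah, Knoblauch, and Sharrock \cite{LKS26} study the accuracy of local minima for weighted particles.

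Summing exchange inequalities against an optimal solution is the standard analysis of local search \cite{AGK04}. The closest results in form are those of Cohen-Addad, Klein, and Mathieu \cite{CKM19} and of Friggstad, Rezapour, and Salavatipour \cite{FRS19}. They prove that exchanges of bounded size give $(1+\eps)$-approximations for $k$-means in fixed dimension. There, each data point interacts with its nearest center only. For sums of distances of negative type, Cevallos, Eisenbrand, and Zenklusen \cite{CEZ17} show that single exchanges give relative error $O(N^{-1})$ in the total sum. In our normalization this corresponds to an additive error of order $N^{-1}$, the size of the Monte Carlo error. For tree metrics the energy is a laminar convex function, and single exchanges are exact \cite{Mur03}. Section~\ref{sec:tree} starts from the cancellation procedure behind that fact.

We use several known devices. Random dyadic grids appear in \cite{Aro98,NTV03}, and the averaging of translated cutoffs in \cite{CLY88}. The rounding is the pivotal method of Deville and Till\'e \cite{DT98}. Lemma~\ref{lem:transport} is a smooth version of the dyadic transport bound in \cite{DSS13}. Our decompositions play a role similar to screening for Coulomb gases \cite{SS15}, except that we may not displace any charge.

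\subsection{Organization of the paper}
Section~\ref{sec:exchange} reduces both theorems to decompositions of $\tau$. Section~\ref{sec:tree} proves Theorem~\ref{thm:universal}, and Section~\ref{sec:smooth} proves Theorem~\ref{thm:all} and Corollary~\ref{cor:relative}. Section~\ref{sec:dynamics} treats the dynamics, and Section~\ref{sec:conclusion} lists further questions. Appendix~\ref{app:aux} contains the test-function, transport, and rounding estimates. Appendix~\ref{app:failure} proves Proposition~\ref{prop:failure}.

\section{Exchanges and the energy gap}\label{sec:exchange}
Constants in $\lesssim$ depend only on $d$ and $q$ unless stated otherwise. We write $\|\nu\|$ for the total variation of $\nu$. A \emph{charge system} is a finitely supported, integer-valued, neutral measure.

\begin{definition}
A \emph{part} of a signed measure $\tau$ is a measure $g\tau$ with $0\le g\le1$. An \emph{exchange} of a charge system $\tau$ is an integer-valued neutral part $\theta$ of $\tau$. Its \emph{size} is $\|\theta\|/2$. For a neutral part $\nu$ of $\tau$, define
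\[
 c_k(\nu)=\min\Bigl\{\sum_\theta p_\theta\,\E(\theta):\ \nu=\sum_\theta p_\theta\theta,\ p_\theta\ge0\Bigr\},
\]
where $\theta$ ranges over the nonzero exchanges of $\tau$ of size at most $k$.
\end{definition}

Let $W(\nu)$ be the least cost of transporting $\nu_-$ to $\nu_+$ with cost $|x-y|^q$. A transport plan writes $\nu$ as a nonnegative combination of exchanges of size one. Hence
\begin{equation}\label{eq:cW}
 c_k(\nu)\le W(\nu).
\end{equation}
By linear programming duality, $c_k$ is a supremum of linear functionals. It is therefore subadditive under sums and integrals.

\begin{lemma}\label{lem:gap}
Let $X,Y\in\Omega^N$ and $\tau=N(\rho_Y^N-\rho_X^N)$. Then
\begin{equation}\label{eq:gap}
 H_N(X)-H_N(Y)\le N\Delta_k(X)+N^{-2}\bigl(c_k(\tau)-\E(\tau)\bigr).
\end{equation}
If $H_N(Y)\le H_N(X)$, then $\E(\tau)\le4N^2H_N(X)$.
\end{lemma}

\begin{proof}
Put $\sigma=N(\rho_X^N-\mu)$. Adding an exchange $\theta$ of size at most $k$ to $N\rho_X^N$ moves at most $k$ particles of $X$ to positions of $Y$. Thus $\E(\sigma+\theta)\ge\E(\sigma)-N^2\Delta_k(X)$, that is,
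\[
 -2\langle\sigma,\theta\rangle\le\E(\theta)+N^2\Delta_k(X).
\]
If $\tau=\sum p_\theta\theta$, comparison of positive parts gives $\sum p_\theta\le N$. Summing with the optimal weights, we obtain $-2\langle\sigma,\tau\rangle\le c_k(\tau)+N^3\Delta_k(X)$. Since $N^2(H_N(X)-H_N(Y))=-2\langle\sigma,\tau\rangle-\E(\tau)$, this proves \eqref{eq:gap}. The last assertion is the triangle inequality for $\E^{1/2}$.
\end{proof}

\section{Decomposition of charge systems for $q<1$}\label{sec:tree}
In this section, $0<q<1$. We prove the following statement, which does not involve the target.

\begin{theorem}[Decomposition into bounded clusters]\label{thm:decomp}
For every $\eps>0$ there is $k=k(d,q,\eps)$ such that every charge system $\tau$ in $\R^d$ is a finite sum of exchanges $\theta_j$ of size at most $k$ with
\[
 \sum_j\E(\theta_j)\le(1+\eps)\E(\tau).
\]
\end{theorem}

We first assign to each dyadic cube the error made by cutting along it, and show that these errors sum to $O(\E(\tau))$. We then select cuts that carry a small fraction of this sum.

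\subsection{Two representations of the energy}
Let $Q_0=[0,1)^d$. Choose independently a Haar-distributed $O\in O(d)$, a number $s\in[1,2)$ with density $(s\log2)^{-1}$, and uniform vectors $\omega_i\in\{0,1\}^d$, $i\in\mathbb Z$. The cubes of generation $n\in\mathbb Z$ are the sets $Q=A_Q(Q_0)$, where
\[
 A_Q(u)=sO\Bigl(2^n(u+j)+\sum_{i<n}2^i\omega_i\Bigr),\qquad j\in\mathbb Z^d.
\]
They have side $\ell_Q=s2^n$. The generations are nested, and each is a uniformly shifted grid. For a bounded, compactly supported Borel function $\varphi$, write
\[
 \varphi_Q=\varphi\circ A_Q^{-1},\qquad
 [\varphi]^2=\iint\frac{|\varphi(u)-\varphi(v)|^2}{|u-v|^{d+q}}\,du\,dv.
\]
Averaging first over the shifts and then over $O$ and $s$ gives
\begin{align}
 \mathbb E\sum_Q\ell_Q^q|\varphi_Q(x)-\varphi_Q(y)|^2
 &=\frac1{\log2}\int_0^\infty\!\!\int_{O(d)}\ell^{q-1}
 \Bigl\|\varphi-\varphi\Bigl(\cdot+\frac{O^{-1}(x-y)}{\ell}\Bigr)\Bigr\|_{L^2}^2dO\,d\ell\nonumber\\
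 &=c_d[\varphi]^2|x-y|^q.\label{eq:pair}
\end{align}
For neutral $\tau$ one has $|\int\varphi\,d\tau|^2=-\frac12\iint|\varphi(x)-\varphi(y)|^2d\tau(x)\,d\tau(y)$. Consequently, if $[\varphi]<\infty$,
\begin{equation}\label{eq:grid}
 \mathbb E\sum_Q\ell_Q^q\Bigl|\int\varphi_Q\,d\tau\Bigr|^2=c_d[\varphi]^2\E(\tau).
\end{equation}

Because $q<1$, the function $\varphi$ may have jumps. Let $\varphi_0$ be supported in a ball of radius $t$, with $|\varphi_0|\le1$ and $\operatorname{Lip}\varphi_0\le1/t$. Let $\varphi$ be its product with the indicator of a cube or of the complement of a cube. Then $\|\varphi-\varphi(\cdot+v)\|_{L^2}^2\lesssim t^d\min\{1,|v|/t\}$, and so
\begin{equation}\label{eq:cut}
 [\varphi]^2\lesssim t^{d-q}.
\end{equation}
In particular $[\one_{Q_0}]<\infty$. By \eqref{eq:pair}, almost surely some cube contains $\supp\tau$.

The second representation is deterministic. Fix a nonzero radial Lipschitz function $\psi$ supported in the unit ball. For $p=(x,t)\in\R^d\times(0,\infty)$, set
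\[
 \psi_p(y)=\psi\Bigl(\frac{y-x}t\Bigr),\qquad
 \Psi\nu(p)=\int\psi_p\,d\nu,\qquad
 d\Pi(p)=t^{q-d-1}\,dx\,dt.
\]
By scaling, $\int|\psi_p(y)-\psi_p(y')|^2d\Pi$ is a finite positive multiple of $|y-y'|^q$. We normalize $\psi$ so that this multiple is one. Then
\begin{equation}\label{eq:wavelet}
 \E(\nu)=\|\Psi\nu\|_{L^2(\Pi)}^2
\end{equation}
for every finitely supported neutral $\nu$.

\subsection{Cancellation along the tree and the cost of a cut}
Fix a charge system $\tau$. For each cube $Q$, we define a \emph{residual} $\gamma_Q$. It is an integer-valued part of $\one_Q\tau$, it has only one sign, and its total mass is $\tau(Q)$. In the generations so fine that no cube contains two points of $\supp\tau$, take $\gamma_Q=\one_Q\tau$. For a cube $Q$ of a later generation, add the residuals of its children $Q'$. Remove pairs of opposite unit charges from the sum until one sign remains, and call the result $\gamma_Q$. Put
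\[
 \theta_Q=\sum_{Q'\text{ child of }Q}\gamma_{Q'}-\gamma_Q.
\]
This is an exchange supported in $Q$, of size at most $\sum_{Q'}|\tau(Q')|$. Only finitely many $\theta_Q$ are nonzero, and
\begin{equation}\label{eq:telescope}
 \sum_{Q\subset S}\theta_Q=\one_S\tau-\gamma_S,\qquad \sum_Q\theta_Q=\tau.
\end{equation}

For a cube $S$, let $\widehat S=S\times(0,\ell_S]$ and define
\begin{equation}\label{eq:ub}
 u_S=\Psi(\one_S\tau-\gamma_S)-\one_{\widehat S}\Psi\tau,\qquad
 b(S)=\ell_S^q\,\tau(S)^2+\int\max\{1,t/\ell_S\}|u_S|^2\,d\Pi.
\end{equation}
The function $u_S$ vanishes at $(x,t)$ if $\dist(x,S)>t$.

\begin{lemma}\label{lem:cuts}
There is a grid, with a cube containing $\supp\tau$, for which $\sum_Sb(S)\lesssim\E(\tau)$.
\end{lemma}

\begin{proof}
By \eqref{eq:grid}, $\mathbb E\sum_S\ell_S^q\tau(S)^2\lesssim\E(\tau)$. Let $\widetilde u_S$ be defined like $u_S$, with $\gamma_S$ replaced by $\tau(S)\delta_{A_S(0)}$. The difference $\nu$ of these two measures is neutral, is supported in $S$, and has $\|\nu\|\le2|\tau(S)|$. Hence $\E(\nu)\lesssim\ell_S^q\tau(S)^2$, and $|\Psi\nu|\lesssim|\tau(S)|\ell_S/t$ for $t>\ell_S$. Since $q<1$, it follows that
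\[
 \int\max\{1,t/\ell_S\}|u_S-\widetilde u_S|^2d\Pi
 \lesssim\tau(S)^2\Bigl(\ell_S^q+\ell_S\int_{\ell_S}^\infty t^{q-2}dt\Bigr)
 \lesssim\ell_S^q\tau(S)^2.
\]
It remains to estimate $\widetilde u_S$. Set
\[
 \varphi^p=\one_{Q_0}\bigl(\psi_p-\psi_p(0)\bigr)-\one_{\widehat{Q_0}}(p)\,\psi_p.
\]
Then $\widetilde u_S(A_Sx,\ell_St)=\int(\varphi^p)_S\,d\tau$ for $p=(x,t)$. A change of variables and \eqref{eq:grid} give
\[
 \mathbb E\sum_S\int\max\{1,t/\ell_S\}|\widetilde u_S|^2d\Pi
 =c_d\,\E(\tau)\int\max\{1,t\}[\varphi^p]^2\,d\Pi(p).
\]
For $t\le1$, we have $\varphi^p=\psi_p\bigl(\one_{Q_0}-\one_{Q_0}(x)\bigr)-\psi_p(0)\one_{Q_0}$. The first term vanishes unless $\dist(x,\partial Q_0)\le t$, and it satisfies \eqref{eq:cut}. The second vanishes unless $|x|\le t$, and its seminorm is bounded. For $t>1$, we have $[\varphi^p]^2\lesssim t^{-2}$, and $\varphi^p=0$ unless $|x|\lesssim t$. The last integral is therefore at most a constant times
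\[
 \int_0^1(t^{d-q+1}+t^d)\,t^{q-d-1}dt+\int_1^\infty t^{q-2}dt<\infty.
\]
Markov's inequality now provides the grid.
\end{proof}

\subsection{The stopping construction}
Fix the grid of Lemma~\ref{lem:cuts}, and define
\begin{equation}
 z(Q)=\frac1{\ell_Q}\sum_{S\subset Q}\ell_S^{1-q}b(S),\qquad w(Q)=\ell_Q^qz(Q),
\end{equation}
where the sum includes $S=Q$. Summing a geometric series over the ancestors of each $S$ gives
\begin{equation}\label{eq:w}
 b(Q)\le w(Q),\qquad \sum_Qw(Q)\lesssim\E(\tau).
\end{equation}
Moreover, for pairwise disjoint cubes $P_i\subset Q$,
\begin{equation}\label{eq:super}
 \sum_i\ell_{P_i}z(P_i)\le\ell_Qz(Q),\qquad
 \sum_{S\subset Q}\ell_S\,\tau(S)^2\le\ell_Qz(Q).
\end{equation}
In particular, each child $Q'$ of $Q$ satisfies $\tau(Q')^2\le z(Q')\le2z(Q)$.

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Let $L$ be a large integer. We divide the proof into four steps.

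\emph{Step 1: Choice of the cuts.}
Given a power of two $M$, call $Q$ \emph{heavy} if $z(Q)>M$ and \emph{light} otherwise. Call $S$ an \emph{interface cube} if exactly one of $S$ and its parent $Q$ is heavy. If $S$ is the heavy one, then $M<z(S)\le2M$, which happens for only one value of $M$. If $S$ is the light one, then $w(S)\le M\ell_Q^q$ and $M<z(Q)$. The sum of $M\ell_Q^q$ over these values of $M$ is at most $2w(Q)$. By \eqref{eq:w}, we can therefore fix $M\in\{2^L,\dots,2^{2L}\}$ with
\begin{equation}\label{eq:interface}
 \sum_{S\text{ interface}}w(S)\lesssim\E(\tau)/L.
\end{equation}
Put $J=ML$. Choose a residue class of generations modulo $J$, and call its cubes \emph{marked}, so that
\begin{equation}\label{eq:marked}
 \sum_{S\text{ marked}}w(S)\lesssim\E(\tau)/(ML).
\end{equation}

\emph{Step 2: The exchanges.}
If $Q$ is heavy, split $\theta_Q$ into exchanges of size one. Their total energy is at most
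\[
 C\ell_Q^q\sum_{Q'\text{ child of }Q}|\tau(Q')|\lesssim\ell_Q^qz(Q)^{1/2}\le M^{-1/2}w(Q).
\]
The heavy cubes thus contribute at most $C2^{-L/2}\E(\tau)$.

A \emph{top} is a light cube that is marked or has a heavy parent. For a top $S$, let $\mathcal T(S)$ consist of $S$ and of the descendants reached from it through light unmarked cubes. Every light cube belongs to exactly one $\mathcal T(S)$. Let $\mathcal L(S)$ be the set of children of members of $\mathcal T(S)$ that are not in $\mathcal T(S)$. These \emph{leaves} partition $S$ and lie at most $J$ generations below it. Each leaf is marked or is a heavy interface cube. A cube is a leaf of at most one top. Define
\[
 \Theta_S=\sum_{Q\in\mathcal T(S)}\theta_Q=\sum_{P\in\mathcal L(S)}\gamma_P-\gamma_S.
\]
Each leaf has a light parent, so $|\tau(P)|\le(2M)^{1/2}$. Hence $\Theta_S$ is an exchange of size at most $2^{dJ}(2M)^{1/2}$, which is bounded in terms of $d$ and $L$. The nonzero $\Theta_S$ and the exchanges from the heavy cubes sum to $\tau$.

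By \eqref{eq:telescope} and \eqref{eq:ub},
\begin{equation}\label{eq:piece}
 \Psi\Theta_S=\one_{\Gamma_S}\Psi\tau+u_S-\sum_{P\in\mathcal L(S)}u_P,\qquad
 \Gamma_S=\bigcup_{Q\in\mathcal T(S)}Q\times(\ell_Q/2,\ell_Q].
\end{equation}
The sets $\Gamma_S$ are pairwise disjoint.

\emph{Step 3: The errors of the leaves.}
Fix a top $S$ and a point $p=(x,t)$. Only leaves with $\dist(x,P)\le t$ contribute to \eqref{eq:piece} at $p$. Among them, call $P$ \emph{large} if $\ell_P\ge t$ and \emph{small} otherwise. The leaves are disjoint, so there are $O(1)$ large ones. We claim that
\begin{equation}\label{eq:packing}
 \sum_{P\text{ small}}\frac{\ell_P}t\,z(P)\lesssim M.
\end{equation}
If $t>\ell_S/2$, this is \eqref{eq:super} for the light cube $S$. Otherwise, each small leaf has a strict ancestor with side in $[t,2t)$. This ancestor lies in $\mathcal T(S)$ and is therefore light. There are $O(1)$ such ancestors, and \eqref{eq:super} applies to each of them. This proves the claim.

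A heavy leaf has $z(P)>M$. Thus \eqref{eq:packing} bounds the sum of $\ell_P/t$ over the small heavy leaves by a constant that is \emph{independent of $M$}. Cauchy--Schwarz gives
\begin{equation}\label{eq:heavyleaves}
 \Bigl|\sum_{P\text{ large or heavy}}u_P(p)\Bigr|^2
 \lesssim\sum_{P\in\mathcal L(S)}\max\{1,t/\ell_P\}|u_P(p)|^2.
\end{equation}
The integral of the right-hand side is at most $\sum_Pb(P)$.

The remaining leaves are small and light, hence marked. For them, $u_P(p)=\sum_{Q\subset P}\Psi\theta_Q(p)$. We use the Lipschitz bound on $\psi$, the inequality $|\tau(Q)|\le\tau(Q)^2$ for integers, and \eqref{eq:super}:
\[
 |u_P(p)|\lesssim\frac1t\sum_{Q\subset P}\ell_Q|\tau(Q)|\le\frac{\ell_P}t\,z(P).
\]
By \eqref{eq:packing}, the sum over these leaves is pointwise $O(M)$. Also,
\[
 \int_{\{t>\ell_P\}}|u_P|\,d\Pi\lesssim\ell_Pz(P)\int_{\ell_P}^\infty t^{q-2}dt\lesssim w(P).
\]
The squared $L^2(\Pi)$ norm of their sum is bounded by the product of its $L^\infty$ and $L^1$ norms. Together with \eqref{eq:heavyleaves}, this yields
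\begin{equation}\label{eq:leaves}
 \Bigl\|\sum_{P\in\mathcal L(S)}u_P\Bigr\|_{L^2(\Pi)}^2
 \lesssim\sum_{P\in\mathcal L(S)}w(P)+M\sum_{\substack{P\in\mathcal L(S)\\P\text{ marked}}}w(P).
\end{equation}

\emph{Step 4: Summation.}
Every top and every leaf is a marked cube or an interface cube, and $\|u_S\|_{L^2(\Pi)}^2\le w(S)$. By \eqref{eq:interface}, \eqref{eq:marked}, and \eqref{eq:leaves},
\[
 \sum_{S\text{ top}}\Bigl\|u_S-\sum_{P\in\mathcal L(S)}u_P\Bigr\|_{L^2(\Pi)}^2\lesssim\E(\tau)/L.
\]
Apply Minkowski's inequality to \eqref{eq:piece}, and use \eqref{eq:wavelet} and the disjointness of the $\Gamma_S$. We obtain
\[
 \Bigl(\sum_{S\text{ top}}\E(\Theta_S)\Bigr)^{1/2}\le(1+CL^{-1/2})\,\E(\tau)^{1/2}.
\]
Adding the contribution of the heavy cubes and taking $L\ge C\eps^{-2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $k$ from Theorem~\ref{thm:decomp} with $\eps/8$ in place of $\eps$. If $H_N(Y)\le H_N(X)$, Lemma~\ref{lem:gap} gives
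\[
 (1-\eps/2)H_N(X)\le H_N(Y)+N\Delta_k(X).
\]
Take the infimum over such $Y$, and use $(1-\eps/2)^{-1}\le1+\eps\le2$.
\end{proof}

\section{Smooth localization for general exponents}\label{sec:smooth}
Now let $0<q<2$. For $q\ge1$, indicators have infinite seminorm $[\,\cdot\,]$, so the sharp cuts of Section~\ref{sec:tree} are not available. In this section, cubes are the standard dyadic cubes, and the lengths $\ell,h,R,D,t$ are powers of two. Let $n_\nu(\ell)$ be the number of cubes of side $\ell$ that meet $\supp\nu$, and set
\begin{equation}\label{eq:eV}
 V_\nu(h,D)=\sum_{h\le\ell\le D}\ell^qn_\nu(\ell),\qquad
 e_\ell(\nu)=\ell^\alpha\int\frac{|\widehat\nu(\xi)|^2}{(1+\ell|\xi|)^{\alpha+1}}\,d\xi.
\end{equation}
By \eqref{eq:energy}, every neutral $\nu$ satisfies
\begin{equation}\label{eq:sume}
 \sum_\ell e_\ell(\nu)\lesssim\E(\nu).
\end{equation}

\subsection{Decomposition at one scale}

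\begin{proposition}\label{prop:smooth}
For $\eps,\eta\in(0,1)$ there is $k=k(d,q,\eps,\eta)$ with the following property. Let $\tau$ be a charge system with $\|\tau\|\le2N$, supported in a closed ball of radius $D$, and let $h\le D$. Then
\begin{equation}
 c_k(\tau)\le(1+\eps)\E(\tau)+\eta Nh^q+C_{d,q}\,\eps^{-1}V_\tau(h,D).
\end{equation}
\end{proposition}

\begin{proof}
We choose $\delta\le1/2$ as a small multiple of $\eta$, then $J$ large depending on $\delta$ and $\eps$, and finally $k$. If $N\le k$, then $c_k(\tau)\le\E(\tau)$, so we assume $N>k$. We may also assume $D\ge2^Jh$. Indeed, increasing $D$ to this value adds at most $C2^{Jq}h^q\le\eps\delta Nh^q$ to $V_\tau(h,D)$ when $k$ is large. Write $V=V_\tau(h,D)$. By \eqref{eq:sume}, there is $R\in[h,2^Jh]$ with
\begin{equation}\label{eq:goodR}
 e_R(\tau)\lesssim\E(\tau)/J.
\end{equation}

\emph{Step 1: Neutral pieces.}
Fix a radial $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1-\delta)$. Set
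\[
 \chi_a(x)=\chi\Bigl(\frac{x-a}R\Bigr),\qquad
 dm(a)=\frac{da}{R^d\int\chi},\qquad
 Z_a=\int\chi_a\,d\tau.
\]
Then $\int\chi_a(x)\,dm(a)=1$ for every $x$. Go through the atoms of $\chi_a\tau$ having the sign of $Z_a$ in a fixed order, and collect them until their total mass is $Z_a$. Only the last one is collected partially. Call the collected measure $\gamma_a$, and put
\[
 \nu_a=\chi_a\tau-\gamma_a,\qquad \gamma=\int\gamma_a\,dm(a).
\]
These are neutral parts of $\tau$, and $\tau=\int\nu_a\,dm+\gamma$. Hence
\begin{equation}\label{eq:split}
 c_k(\tau)\le\int c_k(\nu_a)\,dm(a)+W(\gamma).
\end{equation}

\emph{Step 2: Their energy.}
For smooth $\varphi$ supported in the unit ball, Plancherel's theorem in $a$ gives
\begin{equation}\label{eq:slide}
 R^q\int\Bigl|\int\varphi\Bigl(\frac{x-a}R\Bigr)d\tau(x)\Bigr|^2dm(a)
 \lesssim\|\varphi\|_{C^{d+2}}^2\,e_R(\tau).
\end{equation}
In particular, $R^q\int Z_a^2\,dm\le C_\delta e_R(\tau)$. For $|\xi|\le1/R$, neutrality gives
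\[
 e^{2\pi i\xi\cdot a}\,\widehat{\nu_a}(\xi)
 =\int\chi_a(x)\bigl(e^{-2\pi i\xi\cdot(x-a)}-1\bigr)d\tau(x)+O\bigl(R|\xi||Z_a|\bigr).
\]
By \eqref{eq:slide}, $\int|\widehat{\nu_a}(\xi)|^2dm\le C_\delta R^{2-q}|\xi|^2e_R(\tau)$. Since $q<2$, these frequencies contribute at most $C_\delta e_R(\tau)$ to $\int\E(\nu_a)\,dm$.

For $|\xi|>1/R$, the bound $|\widehat{\gamma_a}|\le|Z_a|$ gives
\[
 \int\!\!\int_{|\xi|>1/R}|\widehat{\gamma_a}(\xi)|^2|\xi|^{-\alpha}d\xi\,dm(a)\le C_\delta e_R(\tau).
\]
A second use of Plancherel's theorem gives
\[
 \int\!\!\int_{|\xi|>1/R}|\widehat{\chi_a\tau}(\xi)|^2|\xi|^{-\alpha}d\xi\,dm(a)
 =\int|\widehat\tau(\zeta)|^2R^\alpha g(R\zeta)\,d\zeta,
\]
where $g(\zeta)=(\int\chi)^{-1}\int_{|\xi|>1}|\widehat\chi(\xi-\zeta)|^2|\xi|^{-\alpha}d\xi$. Since $\int|\widehat\chi|^2\le\int\chi$, we have $g\le1$. For $|\zeta|\ge1$, use $|\xi|^{-\alpha}\le|\zeta|^{-\alpha}(1+C|\xi-\zeta|/|\zeta|)$ when $|\xi-\zeta|\le|\zeta|/2$, and the rapid decay of $\widehat\chi$ elsewhere. It follows that
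\[
 g(\zeta)\le|\zeta|^{-\alpha}+C_\delta(1+|\zeta|)^{-\alpha-1}\qquad(\zeta\ne0).
\]
We combine these estimates by Minkowski's inequality. By \eqref{eq:goodR}, for $J$ large,
\begin{equation}\label{eq:ims}
 \int\E(\nu_a)\,dm(a)\le(1+\eps/2)\E(\tau),\qquad
 R^q\int Z_a^2\,dm(a)\le\E(\tau).
\end{equation}

\emph{Step 3: Balls with few charges.}
Suppose that $|\tau|(B(a,R))\le k$. Every exchange supported in this ball has size at most $k$. The number of noninteger atoms of $\nu_a$ is at most $1+|\tau|(\{0<\chi_a<1\})$. Lemma~\ref{lem:round} therefore gives
\[
 c_k(\nu_a)\le\E(\nu_a)+Ch^q|\tau|(\{0<\chi_a<1\})+CV_{\nu_a}(h,R).
\]
Here the one additional atom is absorbed in the last term, which is at least $Ch^q$ when $\nu_a\ne0$. A point lies in $\{0<\chi_a<1\}$ for a set of $a$ of $m$-measure $O(\delta)$. A cube of side at most $R$ meets $B(a,R)$ for a set of $m$-measure $O(1)$. The two error terms thus integrate to at most $C(\delta Nh^q+V)$.

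\emph{Step 4: Balls with many charges.}
Since $\int|\tau|(B(a,R))\,dm\lesssim N$, the remaining values of $a$ have $m$-measure $O(N/k)$. Choose $\ell_0\le h$ with $\ell_0^q$ comparable to $\delta h^q$. We have $V_{\nu_a}(\ell_0,R)\lesssim R^q(R/\ell_0)^d\le C_{\delta,J}h^q$. By \eqref{eq:cW}, Lemma~\ref{lem:transport}, and Young's inequality,
\[
 c_k(\nu_a)\le\E(\nu_a)+C\delta h^q|\tau|(B(a,R))+C_{\delta,J}h^q.
\]
For $k$ large, the error terms integrate over these $a$ to at most $C\delta Nh^q$.

\emph{Step 5: The collected charges.}
Let $\widetilde\gamma$ be the measure $Z_a\,dm(a)$. It is the convolution of $\tau$ with a probability density supported in $B(0,R)$. Hence $\E(\widetilde\gamma)\le\E(\tau)$ and $V_{\widetilde\gamma}(R,2D)\lesssim V$. By Cauchy--Schwarz and \eqref{eq:ims},
\[
 R^q\|\widetilde\gamma\|\lesssim\bigl(R^qn_\tau(R)\bigr)^{1/2}\E(\tau)^{1/2}\le\bigl(V\E(\tau)\bigr)^{1/2}.
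\]
Take an optimal plan between $\widetilde\gamma_-$ and $\widetilde\gamma_+$, and spread each endpoint $a$ according to the probability measure $|\gamma_a|/|Z_a|$. This moves each endpoint by at most $R$ and produces a plan between $\gamma_-$ and $\gamma_+$. With Lemma~\ref{lem:transport}, we get
\[
 W(\gamma)\lesssim W(\widetilde\gamma)+R^q\|\widetilde\gamma\|\lesssim\bigl(V\E(\tau)\bigr)^{1/2}.
\]
Thus $W(\gamma)\le\frac\eps2\E(\tau)+C\eps^{-1}V$. Inserting Steps 2--5 in \eqref{eq:split} proves the proposition.
\end{proof}

\subsection{Distant particles and covering numbers}
To apply Proposition~\ref{prop:smooth}, we must bound the diameter and the covering numbers of the two configurations. Let $\sigma=N(\rho_X^N-\mu)$, and let $\varphi\ge\one_B$ satisfy $N\int\varphi\,d\mu\le1/2$. Since the number of particles in $B$ is an integer,
\begin{equation}\label{eq:count}
 \#\{i:x_i\in B\}\le2\Bigl|\int\varphi\,d\sigma\Bigr|.
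\end{equation}
Take for $B$ a spherical shell and apply Lemma~\ref{lem:bessel}. This gives
\begin{equation}\label{eq:shell}
 t^q\bigl(\#\{i:t<|x_i|\le2t\}\bigr)^2\lesssim e_t(\sigma)
 \qquad\text{if }N\mu(\{|x|>t/2\})\le1/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Implicit constants may now depend on the constants in Assumption~\ref{ass}, but not on $\eps$. We may assume that $N$ exceeds any threshold depending on these constants and on $\eps$. Indeed, we can take $k$ above that threshold, and $H_N(X)-H_N^*=\Delta_k(X)$ when $N\le k$.

Let $H_N(Y)\le H_N(X)$, and set
\[
 \sigma=N(\rho_X^N-\mu),\quad \sigma'=N(\rho_Y^N-\mu),\quad \tau=\sigma'-\sigma,\quad
 h_0=N^{-1/\beta},\quad G=\E(\sigma)+Nh_0^q.
\]
The energies of $\sigma$, $\sigma'$, and $\tau$ are at most $4G$. We will prove that
\begin{equation}\label{eq:goal}
 c_k(\tau)\le\E(\tau)+C\eps G.
\end{equation}

\emph{Step 1: One exchange for the distant particles.}
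Let $J=\lceil\eps^{-2}\rceil$, and choose $t_0$ with $(2^Jt_0)^q$ comparable to $\eps^4G$. Then $t_0\ge c_\eps N^{1/q-1/\beta}$. For large $N$, it follows that $N\mu(\{|x|>t_0/2\})\le1/2$. In case (a), the reason is that $t_0\to\infty$. In case (b), it is Markov's inequality and $r(1/q-1/d)>1$.

Let $n(t)$ be the number of particles of $X$ and $Y$ with $|x|>t$. Summing \eqref{eq:shell} over shells gives
\[
 t^{q/2}n(t)\lesssim\sum_{t'\ge t}(t/t')^{q/2}\bigl(e_{t'}(\sigma)+e_{t'}(\sigma')\bigr)^{1/2}\qquad(t\ge t_0).
\]
By Young's convolution inequality and \eqref{eq:sume}, $\sum_{t\ge t_0}t^qn(t)^2\lesssim G$. We can therefore choose $D\in[t_0,2^Jt_0]$ with
\begin{equation}\label{eq:goodD}
 D^qn(D)^2+e_D(\tau)\lesssim\eps^2G.
\end{equation}
Let $\tau_{\rm out}$ consist of the charges of $\tau$ in $\{|x|>D\}$, together with the least number of its other unit charges that makes it neutral. Its size is at most $n(D)\le C_\eps$, and we take $k\ge C_\eps$. The charge system $\tau_{\rm in}=\tau-\tau_{\rm out}$ is supported in $\{|x|\le D\}$.

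Since $|\widehat{\tau_{\rm out}}|\le2n(D)$, the frequencies $|\xi|>1/D$ contribute $O(\eps^2G)$ to $\E(\tau_{\rm out})$. Next let $\chi$ be a smooth cutoff equal to one on $\{|x|\le D\}$ and supported in $\{|x|\le2D\}$. For $|\xi|\le1/D$, Lemma~\ref{lem:bessel} gives
\[
 |\widehat{\tau_{\rm in}}(\xi)|
 =\Bigl|\int\chi(x)\bigl(e^{-2\pi i\xi\cdot x}-1\bigr)\,d(\tau-\tau_{\rm out})(x)\Bigr|
 \lesssim D|\xi|\bigl(D^{-q/2}e_D(\tau)^{1/2}+n(D)\bigr).
\]
By \eqref{eq:goodD}, these frequencies contribute $O(\eps^2G)$ to $\E(\tau_{\rm in})$. Thus, in the energy norm, $\tau_{\rm in}$ and $\tau_{\rm out}$ lie within $C\eps G^{1/2}$ of the high- and low-frequency components of $\tau$, respectively. These components are orthogonal, so
\begin{equation}\label{eq:inout}
 \E(\tau_{\rm in})+\E(\tau_{\rm out})\le\E(\tau)+C\eps G.
\end{equation}

\emph{Step 2: Cubes that carry target mass.}
Call a cube $Q$ \emph{full} if $N\mu(3Q)>1/2$, where $3Q$ is the concentric cube of triple side. The parent of a full cube is full. Let $F(\ell)$ be the number of full cubes of side $\ell$. We claim that
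\begin{equation}\label{eq:full}
 F(\ell)\lesssim1+N(h_0/\ell)^{\beta'}\qquad\text{for some }\beta'>q.
\end{equation}
In case (a), this holds with $\beta'=\beta$. In case (b), separate the cubes according to whether $3Q$ meets $B(0,\varrho)$. This gives $F(\ell)\lesssim1+(\varrho/\ell)^d+N\varrho^{-r}$. Taking $\varrho^{d+r}=N\ell^d$ proves \eqref{eq:full} with $\beta'=dr/(d+r)>q$.

Choose $A$ with $A^{q-\beta'}=\eps^4$, and $h\in[Ah_0,2Ah_0)$. For large $N$ we have $h\le D$, and
\begin{equation}
 U:=\sum_{h\le\ell\le2D}\ell^qF(\ell)\lesssim D^q+A^{q-\beta'}Nh_0^q\lesssim\eps^4G.
\end{equation}

\emph{Step 3: Covering numbers of $\tau_{\rm in}$.}
Every cube of side $2D$ meeting $\{|x|\le D\}$ is full, because its triple contains $B(0,D)$. Hence a cube counted in $V_{\tau_{\rm in}}(h,D)$ is either full or contained in a maximal nonfull cube $P$ with $h\le\ell_P\le D$. Let $n_P$ be the number of particles of $X$ and $Y$ in $P$. The subcubes of $P$ contribute at most $C\ell_P^qn_P$.

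There are at most $2^dF(2\ell)$ such cubes $P$ of side $\ell$. Apply \eqref{eq:count} with a smooth cutoff between $P$ and $3P$, and then Lemma~\ref{lem:bessel}. This gives $\ell^q\sum_{\ell_P=\ell}n_P^2\lesssim e_\ell(\sigma)+e_\ell(\sigma')$. By Cauchy--Schwarz and \eqref{eq:sume},
\begin{equation}
 V_{\tau_{\rm in}}(h,D)\lesssim U+(UG)^{1/2}\lesssim\eps^2G.
\end{equation}

\emph{Step 4: Conclusion.}
Apply Proposition~\ref{prop:smooth} to $\tau_{\rm in}$ with $\eta=\eps A^{-q}$. It gives $c_k(\tau_{\rm in})\le\E(\tau_{\rm in})+C\eps G$. Every exchange of $\tau_{\rm in}$ is an exchange of $\tau$, and $c_k(\tau_{\rm out})\le\E(\tau_{\rm out})$. With \eqref{eq:inout}, this proves \eqref{eq:goal}. Lemma~\ref{lem:gap} now yields
\[
 (1-C\eps)H_N(X)\le H_N(Y)+N\Delta_k(X)+C\eps N^{-1-q/\beta}.
\]
Take the infimum over $Y$, and replace $\eps$ by a small multiple of itself.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
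Assumption~\ref{ass} holds in both cases, so it suffices to show
\begin{equation}\label{eq:lower}
 H_N^*\ge c_\mu N^{-1-q/\beta}.
\end{equation}
We use the usual test-function argument; compare \cite[Theorem~1.1]{CFFM26}. In both cases there is a nonzero measure $\mu'\le\mu$ with $\mu'(B(x,\ell))\le C\ell^\beta$ and $n_{\mu'}(\ell)\le C\ell^{-\beta}$ for $\ell\le1$. In the first case take $\mu'=\mu$. In the second, truncate the density and restrict it to a ball.

Let $\ell$ be comparable to $cN^{-1/\beta}$, with $c$ small. At most $3^dN$ cubes $Q$ of side $\ell$ have a particle in $3Q$, and they carry at most half the mass of $\mu'$. Apply Lemma~\ref{lem:bessel} to cutoffs of the other cubes. With Cauchy--Schwarz, this gives $H_N(X)\gtrsim\ell^q\sum_Q\mu'(Q)^2\ge c_\mu\ell^{q+\beta}$, where the sum is over those cubes.
\end{proof}

\section{Long-time behavior of the jump dynamics}\label{sec:dynamics}

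\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
(i) By \eqref{eq:universal}, each step multiplies $[H_N(X^n)-(1+\eps)H_N^*]_+$ by at most $1-1/(4N)$.

(ii) The configuration with all particles at the origin has energy $\E(\delta_0-\mu)$. By \eqref{eq:shell} and Markov's inequality, every configuration with at most this energy lies in a ball of radius $N^C$. Moving each particle by at most $\lambda$ changes $H_N^{1/2}$ by at most $\lambda^{q/2}$. In view of \eqref{eq:lower}, a sufficiently fine cubic grid $\Omega'$ in this ball, containing the origin and having at most $N^C$ points, satisfies $\min_{(\Omega')^N}H_N\le(1+\eps)H_N^*$. The integer $k$ does not depend on the admissible set. We may therefore apply (i) on $\Omega'$, starting from the origin. After $CN\log N$ steps the energy is at most $((1+\eps)^2+\eps)H_N^*\le(1+4\eps)H_N^*$. Each step requires at most $(N\,\#\Omega')^k$ evaluations.

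(iii) Under these hypotheses, \eqref{eq:ode} has a unique global collision-free solution from every configuration of distinct points, and $H_N$ is nonincreasing along it. See \cite[Theorem~1.8]{RSW26} and \cite[Section~4.1]{DLRR26}. Jumps also lower the energy. The total jump rate is therefore at most $2^NNH_N(X(0))$. Since the displacements have densities, jumps almost surely create no collision. Thus the process is global.

Define the jump dissipation
\[
 \mathcal D(X)=N\sum_I\int\bigl[H_N(X)-H_N(X+z)\bigr]_+^2\prod_{i\in I}\kappa(z_i)\,dz_i.
\]
The compensation formula gives $\mathbb E\int_0^\infty\mathcal D(X(t))\,dt\le H_N(X(0))$. Almost surely, there are then times $t_n\to\infty$ with $\mathcal D(X(t_n))\to0$. The function $H_N$ is continuous, and its sublevel sets are compact by \eqref{eq:shell}. Passing to a subsequence, we may assume that $X(t_n)\to X_\infty$. Fatou's lemma gives $\mathcal D(X_\infty)=0$. Since $\kappa$ has full support and $H_N$ is continuous, $X_\infty$ is $k$-stable. By monotonicity and \eqref{eq:universal},
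\[
 \lim_{t\to\infty}H_N(X(t))=H_N(X_\infty)\le(1+\eps)H_N^*.\qedhere
\]
\end{proof}

\section{Conclusions and further questions}\label{sec:conclusion}
Stability under jumps of boundedly many particles certifies global optimality up to a factor $1+\eps$. We have proved this for every target in $\mathcal P_q$ when $q<1$, and for the targets of Corollary~\ref{cor:relative} when $q<2$. Proposition~\ref{prop:failure} shows that some condition on the target is needed at $q=1$. It also shows that Theorem~\ref{thm:all} fails for $\beta=q=1$. We have not constructed a corresponding example for $1<q<2$.

Our values of $k$ are large, because the cuts are selected by pigeonhole arguments. The algorithm in Corollary~\ref{cor:dynamics}(ii) is polynomial in $N$ but is not intended for practical use. It would be useful to know whether $k$ can be taken polynomial in $1/\eps$. Corollary~\ref{cor:dynamics}(iii) gives no relaxation time for the continuous-time process. Finally, for smoother kernels one expects that the clusters must also have small higher moments, which our constructions do not enforce.

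\appendix
\section{Auxiliary results}\label{app:aux}
We use the notation \eqref{eq:eV}, with $0<q<2$. Lengths are again powers of two.

\subsection{Test functions at one scale}

\begin{lemma}\label{lem:bessel}
Let the functions $\varphi_j\in C^{d+2}$ be supported in balls of radius $O(\ell)$ with bounded overlap, and suppose that $|\nabla^i\varphi_j|\lesssim\ell^{-i}$ for $0\le i\le d+2$. Then every finite signed measure $\nu$ satisfies
\[
 \ell^q\sum_j\Bigl|\int\varphi_j\,d\nu\Bigr|^2\lesssim e_\ell(\nu).
\]
\end{lemma}

\begin{proof}
By scaling, take $\ell=1$. For finitely many coefficients $a_j$, bounded overlap gives $\|\sum a_j\varphi_j\|_{H^{d+2}}^2\lesssim\sum|a_j|^2$. Since $(\alpha+1)/2\le d+2$, Fourier inversion and Cauchy--Schwarz give $|\sum a_j\int\varphi_j\,d\nu|^2\lesssim e_1(\nu)\sum|a_j|^2$. The assertion follows by duality.
\end{proof}

\subsection{A transport estimate}

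\begin{lemma}\label{lem:transport}
Let $\nu$ be neutral and supported in a closed ball of radius $D$, and let $\ell_0\le D$. Then
\[
 W(\nu)\lesssim\ell_0^q\|\nu\|+\bigl(V_\nu(\ell_0,D)\,\E(\nu)\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the $(d+4)$-fold convolution power of $\one_{[0,1)^d}$, and put $\varphi_{\ell,j}(x)=\varphi(x/\ell-j)$ for $j\in\mathbb Z^d$. These B-splines form a nonnegative $C^{d+2}$ partition of unity. They satisfy the refinement relation
\[
 \varphi_{2\ell,j}=\sum_ia_{ji}\varphi_{\ell,i},\qquad a_{ji}\ge0,\qquad \sum_ja_{ji}=1.
\]
In each measure $\varphi_{\ell_0,j}\nu$, match as much negative mass with positive mass as possible. The total cost is $O(\ell_0^q\|\nu\|)$. What remains is a part $\gamma_{\ell_0,j}$ of $\varphi_{\ell_0,j}\nu$ with one sign and with mass $\int\varphi_{\ell_0,j}\,d\nu$.

Given the $\gamma_{\ell,i}$, regroup their sum into the measures $\sum_ia_{ji}\gamma_{\ell,i}$. The $j$-th one is a part of $\varphi_{2\ell,j}\nu$ with mass $\int\varphi_{2\ell,j}\,d\nu$. Matching within each of them defines $\gamma_{2\ell,j}$, at total cost $O(\ell^q\sum_i\|\gamma_{\ell,i}\|)$. At $\ell=D$, match all the remaining mass. We obtain
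\[
 W(\nu)\lesssim\ell_0^q\|\nu\|+\sum_{\ell_0\le\ell\le D}\ell^q\sum_j\Bigl|\int\varphi_{\ell,j}\,d\nu\Bigr|.
\]
The inner sum has $O(n_\nu(\ell))$ nonzero terms. Cauchy--Schwarz, Lemma~\ref{lem:bessel}, and \eqref{eq:sume} complete the proof.
\end{proof}

\subsection{Rounding of fractional charges}

\begin{lemma}\label{lem:round}
Let $\nu$ be a neutral part of a charge system $\tau$. Suppose that $\nu$ is supported in a ball of radius $R$ and has $n$ noninteger atoms, and let $h\le R$. There is a random exchange $\theta$ of $\tau$, supported in $\supp\nu$, with
\[
 \mathbb E\,\theta=\nu,\qquad
 \mathbb E\,\E(\theta)\le\E(\nu)+C\bigl(nh^q+V_\nu(h,R)\bigr).
\]
\end{lemma}

\begin{proof}
Suppose that the atoms at $x$ and $y$ are not integers. Add $s(\delta_x-\delta_y)$, where $s$ is a mean-zero random variable with two values: the first positive and the first negative number at which one of the two atoms becomes an integer. Then $|s|\le1$, and each atom stays between its two neighboring integers. The new measure is again a neutral part of $\tau$, and it has fewer noninteger atoms. Since $\E$ is quadratic, the step raises the expected energy by $\mathbb E[s^2]|x-y|^q\le|x-y|^q$.

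Perform such steps within the cubes of side $h$, until each contains at most one noninteger atom. This costs $O(nh^q)$. Repeat in the cubes of side $2h,4h,\dots,R$. At side $2\ell$ there are at most $n_\nu(\ell)$ steps, each costing $O(\ell^q)$. Finally, treat the at most $n_\nu(R)$ remaining atoms, at cost $O(R^q)$ each. A single noninteger atom cannot remain, because the total mass is zero.
\end{proof}

\section{Failure of a target-independent bound for the energy distance}\label{app:failure}
We place two interlaced regular polygons on a circle. Rotating one onto the other creates half the energy that moving its vertices separately would. No bounded number of particles can benefit from this cancellation.

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Stability and energy ratios are invariant under dilation. We work on a circle of length $2N$, parametrized by arclength as $p(u)$, $u\in\R/2N\mathbb Z$. Let $x_i=p(2i)$ and $y_i=p(2i+1)$, and put
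\[
 \tau=N(\rho_Y^N-\rho_X^N),\qquad \mu=\lambda\rho_X^N+(1-\lambda)\rho_Y^N,
\]
where $\lambda\in(0,1/2)$ satisfies $(1-\lambda)^2\ge\Lambda\lambda^2$. Then $N^2H_N(X)=(1-\lambda)^2\mathcal E_1(\tau)$ and $N^2H_N(Y)=\lambda^2\mathcal E_1(\tau)$, so $H_N(X)\ge\Lambda H_N^*$. Lemma~\ref{lem:bessel}, with cutoffs around the $x_i$, gives $\mathcal E_1(\tau)\gtrsim N$. After rescaling to the unit circle, this becomes $H_N(X)\gtrsim N^{-2}$.

A $k$-jump adds a measure $\theta=\sum_{i\le k}(\delta_{b_i}-\delta_{a_i})$ to $N\rho_X^N$. It changes $N^2H_N$ by $\mathcal E_1(\theta)-2(1-\lambda)\langle\tau,\theta\rangle$. To prove that $X$ is $k$-stable for large $N$, it suffices to show that
\begin{equation}\label{eq:local}
 2\langle\tau,\theta\rangle\le\bigl(1+C_kN^{-1/4}\bigr)\mathcal E_1(\theta)
\end{equation}
for all $a_i,b_i\in\R^d$. Relabel the $b_i$ so that $W=\sum_i|a_i-b_i|$ is minimal, and discard the pairs with $a_i=b_i$.

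\emph{Step 1: Half-spaces.}
Give the half-spaces $\mathsf H=\{x\cdot\omega>c\}$ the measure $d\mathsf H$ proportional to $d\omega\,dc$. Normalize it so that those containing exactly one of $x,y$ have measure $|x-y|$. Then $\langle\nu,\nu'\rangle=\int\nu(\mathsf H)\nu'(\mathsf H)\,d\mathsf H$ for finitely supported neutral measures. For fixed $\omega$, the integral $\int|\theta(\mathsf H)|\,dc$ is the optimal matching cost of the projected points. It is always at most $W$. For at least half of the directions, $|\omega\cdot(a_i-b_j)|\ge C_k^{-1}|a_i-b_j|$ for all $i,j$, and the cost is then at least $W/C_k$. Since $\theta(\mathsf H)$ is an integer,
\begin{equation}\label{eq:slice}
 C_k^{-1}W\le\int|\theta(\mathsf H)|\,d\mathsf H\le\mathcal E_1(\theta).
\end{equation}

Let $s=-1/2$ on the intervals $(2i,2i+1)$ and $s=1/2$ on the others. Then $\tau$ is the image under $p$ of the derivative $s'$. Let $I$ be the set of $u$ for which $p(u)$ lies within distance $\sqrt N$ of one of the lines through $a_i$ and $b_i$. The squared distance from $p(u)$ to a line is a trigonometric polynomial of degree at most two. Hence $I$ is a union of at most $2k$ arcs. Each arc lies in a planar strip of width $2\sqrt N$, and so subtends an angle $O(N^{-1/4})$. Write $\tau=\tau_1+\tau_2$, where $\tau_1$ and $\tau_2$ are the images of $(s\one_I)'$ and $(s\one_{I^c})'$.

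\emph{Step 2: The near part.}
Almost every half-space whose boundary crosses the circle cuts out an arc $(u_1,u_2)$, with
\[
 \tau_1(\mathsf H)=(s\one_I)(u_2)-(s\one_I)(u_1).
\]
Thus $|\tau_1(\mathsf H)|\le1$, and $|\tau_1(\mathsf H)|\le1/2$ unless both endpoints lie in $I$. The planar component of $\omega$ points toward the midpoint of the arc. The exceptional directions therefore have measure $O(k^2N^{-1/4})$. By Step 1,
\begin{equation}\label{eq:near}
 2\langle\tau_1,\theta\rangle\le\mathcal E_1(\theta)+Ck^2N^{-1/4}W.
\end{equation}

\emph{Step 3: The far part.}
For $y$ on one of the segments $[a_i,b_i]$,
\[
 \nabla K*\tau_2(y)=-\int_{I^c}s(u)\,\partial_u\nabla K(y-p(u))\,du.
\]
Integrate by parts, using the bounded periodic primitive of $s$. On $I^c$ we have $|y-p(u)|\ge\sqrt N$, so the boundary terms are $O(kN^{-1/2})$. The remaining integral is at most
\[
 C\int_{I^c}\Bigl(\frac1{|y-p(u)|^2}+\frac1{N|y-p(u)|}\Bigr)du\lesssim N^{-1/2}.
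\]
Integrating along the segments gives $|2\langle\tau_2,\theta\rangle|=|\int K*\tau_2\,d\theta|\lesssim kN^{-1/2}W$. Together with \eqref{eq:near} and \eqref{eq:slice}, this proves \eqref{eq:local}.
\end{proof}

\end{document}
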